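# Lattices of Matrices on Mesoscopic Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee computed the connected two-point function of a homogeneous lattice of complex Gaussian random matrices, for a fixed lattice and fixed complex energies, in the limit of large blocks. We prove a finite-size version of their formula, together with a central limit theorem, without homogeneity, translation invariance or a notion of dimension. We assume that the total variance at each site is of order one, that the energies lie in the bulk at every site, and that the lattice is uniformly non-bipartite (or is homogeneous, with the energies on one side of the band centre). The only restriction on the energy resolution is that the Green's function of the associated classical random walk be smaller than a fixed negative power of the logarithm of the matrix size. The error is small relative to the variance if the lattice is homogeneous or has on-site disorder of order one. On hypercubic lattices in every dimension $d\ge2$, with polylogarithmically many states per site, the result reaches the level spacing up to logarithms.

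---

Consider $C$ sites with $N\ge1$ states each, and put $n=NC$. The Hamiltonian is $\mathsf E+H$. The matrix $\mathsf E$ is deterministic, real, diagonal and constant on each site. The matrix $H$ is Hermitian, centred and Gaussian, with

$$\mathbb E\,H_{xy}H_{x'y'}=S_{xy}\,1_{x=y'}1_{y=x'},\qquad S_{xy}=\sigma_{\alpha\beta}/N \tag{1}$$

for $x$ on site $\alpha$ and $y$ on site $\beta$. Here $\sigma$ is symmetric, with nonnegative entries and row sums $s_\alpha$. Since $N=1$ is allowed, every variance profile has this form. We call the lattice *homogeneous* if $\mathsf E=0$ and all $s_\alpha=1$.

This is Wegner's orbital model [1]. Let $G(z)=(z-\mathsf E-H)^{-1}$. For a fixed homogeneous lattice, Brézin and Zee [2] summed the planar diagrams and found, as $N\to\infty$,

$$\operatorname{Cov}\big(\operatorname{tr}G(z),\operatorname{tr}G(w)\big)\to-\partial_z\partial_w\sum_k\log\big(1-\epsilon_k\,m(z)m(w)\big). \tag{2}$$

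The $\epsilon_k$ are the eigenvalues of $\sigma$, and $m$ is the Stieltjes transform of the semicircle law. Covariances are bilinear throughout.

The geometry of a large lattice shows up in (2) when $z$ and $w$ are at a small distance $\eta$ from the real axis, on opposite sides. The slow modes of $\sigma$ then dominate, and on a torus they give the power laws of Altshuler and Shklovskii [3]. We ask how small $\eta$ may be, and on which lattices.

For test functions of fixed width, central limit theorems hold for very general profiles [4,5]. All mesoscopic scales have been reached for mean-field ensembles: those with all variances of order $1/n$ [6–8], those with a fixed number of blocks [9], and flat correlated matrices [10]. The inhomogeneous kernel (4) below appears in that literature in other notation. For spatially extended models, the best result we know is that of Erdős and Knowles [11]. They treat band matrices on a torus, with $M$ nonzero entries per row, for $\eta=M^{-\varrho}$ and $\varrho<1/3$. Flow methods [12,13] have since given local laws and quantum diffusion on much smaller scales for band matrices and related models [14–17]. Our subject is the covariance itself, on a general lattice.

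Let $m(z)$ be the unique vector [18] satisfying

$$\frac1{m_x}=z-\mathsf E_x-\sum_yS_{xy}m_y,\qquad \operatorname{Im}z\cdot\operatorname{Im}m_x<0. \tag{3}$$

It is analytic in $z$ and constant on each site. Regarding it as a diagonal matrix, we set

$$\mathcal K(z,w)=-\partial_z\partial_w\log\det\big(1-m(z)m(w)\sigma\big). \tag{4}$$

The determinant is unchanged if $\sigma$ is replaced by $S$. For a homogeneous lattice, (4) is the right side of (2).

Let $L=\operatorname{diag}(s)-S$ be the Laplacian of the classical random walk. For $0<\eta\le1$ define

$$\Gamma=S(\eta+L)^{-1},\qquad \delta=\max_{x,y}\Gamma_{xy},\qquad V=\operatorname{tr}S+\sum_{x,y}\Gamma_{xy}^2 . \tag{5}$$

Physically, $1/\delta$ is the dimensionless conductance at resolution $\eta$. Fix $c_0>0$. Our assumptions on the lattice are

$$\text{(a)}\ \ c_0\le s_\alpha\le1,\qquad\qquad\text{(b)}\ \ \operatorname{diag}(s)+\sigma\ge c_0\ \text{ as a quadratic form}. \tag{6}$$

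Condition (b) says that no part of the lattice is nearly bipartite. The energies will lie in

$$\mathcal D=\{z:\ |\operatorname{Im}z|\ge\eta,\ \ |\operatorname{Im}m_x(z)|\ge c_0\text{ for all }x\}. \tag{7}$$

**Theorem.** *There is an absolute constant $p$ with the following property. Assume (6), $n\ge n_0(c_0)$ and $\delta\le(\log n)^{-p}$. Then for all $z,w\in\mathcal D$,*

$$\big|\operatorname{Cov}\big(\operatorname{tr}G(z),\operatorname{tr}G(w)\big)-\mathcal K(z,w)\big|\le\delta^{1/10}\,V. \tag{8}$$

*Moreover, let $\nu$ be a complex measure on $\mathcal D$ of total variation at most one, and let $Y=V^{-1/2}\operatorname{Re}\int(\operatorname{tr}G-\mathbb E\operatorname{tr}G)\,d\nu$. Then for real $t$,*

$$\big|\mathbb Ee^{itY}-e^{-t^2\mathbb EY^2/2}\big|\le(|t|+t^2)\,\delta^{1/10}. \tag{9}$$

*For a homogeneous lattice, (6b) may be dropped if $\mathcal D$ is restricted to $\operatorname{Re}z\ge c_0$.*

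The next statement shows when (8) is a relative error bound, and that $\mathcal D$ is nonempty for a large class of inhomogeneous lattices.

**Proposition.** *Assume (6a). There is $c_1=c_1(c_0)>0$ such that:*

*(i) If the lattice is homogeneous, or if all $\sigma_{\alpha\alpha}\ge c_0$, then $\mathcal K(z,\bar z)\ge c_1V$ for $z\in\mathcal D$ with $|\operatorname{Im}z|=\eta$.*

*(ii) If all $\sigma_{\alpha\alpha}\ge c_0$, then (6b) holds. If also $\mathsf E=0$, then $|\operatorname{Im}m_x(z)|\ge c_1$ for all $x$ whenever $|\operatorname{Re}z|\le c_1$ and $0<|\operatorname{Im}z|\le1$.*

**Corollary.** *Take a sequence of homogeneous lattices with $n\to\infty$, $\eta\to0$ and $\delta\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Fix a real $\varphi\in C_c^\infty$ and $0<E<2$; under (6b), any $|E|<2$ is allowed. Put $\varphi_\eta(x)=\varphi((x-E)/\eta)$. Then*

$$\operatorname{Var}\operatorname{tr}\varphi_\eta(H)=\sum_{k\ge1}k\operatorname{tr}\sigma^k\Big(\frac1\pi\int_0^\pi\varphi_\eta(2\cos\vartheta)\cos k\vartheta\,d\vartheta\Big)^2+o(\eta^2V).$$

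*If the sum is at least a fixed positive multiple of $\eta^2V$, the standardized statistic converges to a standard Gaussian.*

Here are some special cases. Always $\delta\le1/(N\eta)$, so $\eta\ge(\log n)^p/N$ is allowed however weak the couplings between sites are. This includes the passage from independent to mixed sectors discussed in [2].

Next take a $d$-dimensional discrete torus with equal sides, and arbitrary on-site and nearest-neighbour variances in $[c_0,1/(2d+1)]$. Comparing $L$ with the standard Laplacian and using Fourier series gives, up to constants,

$$\delta\lesssim\frac1{n\eta}+\frac1N\times\begin{cases}\eta^{-1/2},&d=1,\\ \log(2/\eta),&d=2,\\ 1,&d\ge3,\end{cases}\qquad\qquad \eta^2V\asymp1+C\eta^{d/2}\quad(d\le3). \tag{10}$$

The second relation describes the crossover from the Dyson–Mehta to the Altshuler–Shklovskii variance. For $d\ge2$ the theorem applies when $N\ge(\log n)^{p+2}$ and $\eta\ge(\log n)^{p+1}/n$. For $d=1$ it applies down to $\max(N^{-2},n^{-1})$, up to logarithms. The corresponding range in [11] is $\eta\gg N^{-1/3}$.

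Finally, take $N=1$ on a $D$-regular expander. Then $\delta\lesssim1/D+1/(n\eta)$, so polylogarithmic degree suffices.

Some condition on $\delta$ is necessary. For a single homogeneous site, $\delta=1/(N\eta)$ and $\mathcal K(z,\bar z)\asymp\eta^{-2}$. The eigenvalues are determinantal with bounded normalized density, so the true variance is at most $\mathbb E\operatorname{tr}GG^*\lesssim N/\eta$. The formula therefore fails as $\delta\to\infty$.

We turn to the proof, which has two parts. Lemmas 1–5 compare $G_{xy}(z)G_{yx}(w)$ with the sum of ladder diagrams along the flow used in [13,14]. The equations close at the level of two resolvents, because for a scattering matrix every drift error contains two commutators or two gradients. Lemmas 6 and 7 then write $\operatorname{tr}G$ as a Gaussian divergence, up to a negligible remainder. This avoids differentiating the ladder estimate in $z$ and $w$, which would lose powers of $\eta$ when $d\ge3$.

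Several tools are borrowed. The Schur complement estimates and the logarithmic stability argument follow [19]. The expansion rules in Lemma 6 are versions of those in [20]. The last step is the Gaussian integration by parts method of [21].

**Notation.** Put $\ell=(\log n)^3$ and $\Lambda=\ell^3\sqrt\delta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $c_0$. The letter $K$ denotes absolute constants, and $a\preceq b$ means $a\le\ell^Kb$. By the choice of $p$, $\Lambda$ is smaller than each of the finitely many negative powers of $\ell$ that we need. An event is *likely* if it fails with probability at most $n^Ke^{-\ell}$. Its complement is negligible in expectations of quantities bounded by $n^{K\log n}$, and we omit such contributions.

Vectors are identified with diagonal matrices in traces, commutators and matrix products. Where needed, $S\cdot f$ denotes $S$ applied to the vector $f$. The norms $\|\cdot\|_q$ are vector norms, and $\|\cdot\|$ is the operator norm. We write $S_a$ for the $a$th row of $S$, $e_x$ for a coordinate vector, $\circ$ for the entrywise product and $|X|$ for the entrywise modulus. Also

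$$X(f,h)=\sum_{x,y}f_xX_{xy}h_y,\qquad X^\sharp=X\circ\bar X,\qquad |X|_P^2=\sum_{x,y}P_{xy}|X_{xy}|^2 .$$

The matrix $(\eta+L)^{-1}$ has nonnegative entries and row sums $1/\eta$, and $\Gamma(\eta+s)=S+\Gamma S$. Hence

$$S+S(\eta+L)^{-1}S\le2\Gamma\ \text{ entrywise},\qquad \delta\gtrsim\frac1{n\eta},\qquad V\gtrsim\eta^{-2}. \tag{11}$$

In particular $\eta\ge1/n$. With $v=|\operatorname{Im}m|$, equation (3) gives

$$v/|m|^2=|\operatorname{Im}z|+S\cdot v. \tag{12}$$

Thus $v_x\asymp|m_x|\asymp1$ on $\mathcal D$, and by (3) the diameter of $\mathcal D$ is $O(1)$.

We begin with the ladder sum. Fix $z,w\in\mathcal D$, and let primes mark quantities evaluated at $w$. For $0\le t\le1$ set

$$\begin{gathered}\kappa=\eta+1-t,\qquad \mu=m-m',\qquad \omega=w-z+(1-t)S\cdot\mu,\\ A=(mm')^{-1}-tS,\qquad\Theta=A^{-1}.\end{gathered}$$

For a vector $\rho$ define $(L_\rho h)_x=\sum_yS_{xy}\rho_y(h_x-h_y)$. Then

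$$\begin{gathered}(\rho L_\rho)(f,h)=\tfrac12\sum_{x,y}S_{xy}\rho_x\rho_y(f_x-f_y)(h_x-h_y),\\ \|L_\rho h\|_2\lesssim\|\rho\|_\infty\|L^{1/2}h\|_2 .\end{gathered} \tag{13}$$

By (3), $A\cdot\mu=\omega$. Therefore, as matrices,

$$A\mu=\omega+tL_\mu. \tag{14}$$

Call the pair $(z,w)$ *near* if its points lie in opposite half-planes and $|w-\bar z|\le\ell^{-2}$.

**Lemma 1.** *(a) Always $\|\Theta\|\lesssim|z-w|^{-2}$. If $z,w$ lie in the same half-plane, then $\|\Theta\|\lesssim1$ and the row sums of $|\Theta|$ are $O(\ell)$.*

*(b) For a near pair, with $\lambda=|z-w|+1-t$, we have $|\omega_x|\asymp\lambda$ and*

$$\|(\lambda+L)^{1/2}(\mu A\mu)^{-1}(\lambda+L)^{1/2}\|\lesssim1. \tag{15}$$

*(c) Always $\|\Theta S\|_{HS}\preceq\sqrt V$. For a near pair, $\|\Theta Se_y\|_2^2\lesssim\delta/\kappa$ for all $y$.*

*Proof.* (a) Put $F=|mm'|^{1/2}S|mm'|^{1/2}$ and $\zeta=|mm'|/(mm')$. Then $A=|mm'|^{-1/2}(\zeta-tF)|mm'|^{-1/2}$. By (12) and Cauchy–Schwarz, $q=\sqrt{vv'}$ satisfies $S\cdot q\le q/|mm'|$. So for $f=|mm'|^{-1/2}qg$,

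$$\langle f,(1\mp F)f\rangle\ge\tfrac12\sum_{x,y}S_{xy}q_xq_y|g_x\mp g_y|^2 .$$

Thus $\|F\|\le1$, and (6b) gives $1+F\gtrsim1$.

Suppose $\|f\|_2=1$ and $\|(\zeta-tF)f\|_2=\varepsilon$. Then $t\|Ff\|_2\ge1-\varepsilon$, so $1-t\le\varepsilon$ and $\langle f,(1-F)f\rangle\lesssim\varepsilon$. It follows that

$$\|(\zeta-1)f\|_2+\|L^{1/2}g\|_2\lesssim\sqrt\varepsilon .$$

In the same half-plane $|\zeta_x-1|\gtrsim1$, so $\varepsilon\gtrsim1$. In general, $A(qg,\mu\bar g)=O(\varepsilon)$ because $A$ is symmetric. By (13) and (14) this number also equals $(w-z)\sum q_x|g_x|^2+O(\sqrt\varepsilon)$. Hence $\varepsilon\gtrsim|z-w|^2$.

For a homogeneous lattice without (6b), the same norm bounds follow by diagonalizing $S$. Indeed $|1\mp rmm'|\ge\frac12|1\mp mm'|$ for $0\le r\le1$, and $z\mp w=(m\mp m')(1\mp1/(mm'))$. These give $|1-mm'|\gtrsim|z-w|$ and $|1+mm'|\gtrsim|z+w|\gtrsim1$. In the same half-plane, $|1/m-m'|\ge|\operatorname{Im}m'|$ gives $|1-mm'|\gtrsim1$.

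For the row sums, let $X=tmm'S$. It is a contraction for the norm $\max_x|f_x|/q_x$. It is also diagonally similar to the $\ell^2$ contraction $t\bar\zeta F$, for which $1-t\bar\zeta F$ is bounded below. The parallelogram law gives $\|(1+t\bar\zeta F)/2\|\le1-c$ with $c\gtrsim1$. So the $k$th term of $(1-X)^{-1}=\frac12\sum_k((1+X)/2)^k$ has absolute row sums $O(\min\{1,\sqrt n(1-c)^k\})$. Sum over $k$.

(b) Say $\operatorname{Im}z>0$. Apply (a) to the pair $(z,\bar w)$ and use $A\cdot\mu=\omega$ for that pair at $t=1$. This gives $\|m(z)-m(\bar w)\|_\infty\lesssim1/\ell$, and hence $i\mu_x=2v_x(1+O(1/\ell))$.

By (13) and (14), $-\langle f,\mu A\mu f\rangle$ is a combination of the numbers $|f_x|^2$ and $|f_x-f_y|^2$ with coefficients

$$(i\mu_x)\,i(w-z),\qquad(1-t)(i\mu_x)(S\cdot i\mu)_x,\qquad\tfrac t2S_{xy}(i\mu_x)(i\mu_y).$$

Since $\operatorname{Re}\,i(w-z)>0$, they all lie in one sector of opening $\pi/2+o(1)$. Thus $|\omega_x|\asymp\lambda$ and $|\langle f,\mu A\mu f\rangle|\gtrsim\langle f,(\lambda+L)f\rangle$, which proves (15).

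(c) For a pair that is not near, use (a) and (11). For a near pair, use Hölder's inequality for Schatten norms in the form

$$\|BXB'\|_{HS}^2\le\|X\|^2\,\|BB^*\|_{HS}\,\|B'^*B'\|_{HS}. \tag{16}$$

Together with (15), $\lambda\ge\kappa\ge\eta$ and (11), it gives $\|S\Theta S\|_{HS}\lesssim\|S(\eta+L)^{-1}S\|_{HS}\lesssim\sqrt V$. Here the factors $\mu$ are removed by entrywise positivity. Now use $\Theta S=mm'(S+tS\Theta S)$. Similarly, (15) gives $\|\Theta Se_y\|_2^2\lesssim\kappa^{-1}(S(\eta+L)^{-1}S)_{yy}$. ∎

We now introduce the flow. Let $H_t$ be the Hermitian Brownian motion with $H_0=0$ and $H_1=H$. Until the end of Lemma 5, put

$$\begin{gathered}Z=1/m+tS\cdot m,\qquad G=(Z-H_t)^{-1},\qquad u_x=G_{xx}-m_x,\qquad D=S\cdot u,\\ T_{xy}=G_{xy}G'_{yx},\qquad \Delta=T-\Theta,\qquad Q=G^\sharp .\end{gathered}$$

At $t=0$ we have $G=m$ and $\Delta=0$. At $t=1$ we have $G=G(z)$. Also $Z'-Z=\omega$ and $|\operatorname{Im}Z_x|\gtrsim\kappa$. For the pair $(z,\bar z)$, $T=Q$. Itô's formula gives

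$$dG=G\,dH\,G+GDG\,dt,\qquad dT=(TST+\mathcal F)\,dt+dM,\qquad\dot\Theta=\Theta S\Theta, \tag{17}$$

where

$$\begin{gathered}\mathcal F_{xy}=(GDG)_{xy}G'_{yx}+G_{xy}(G'D'G')_{yx},\\ dM(f,h)=\operatorname{tr}\big(dH\,(GhG'fG+G'fGhG')\big).\end{gathered}$$

The quadratic variation of $\operatorname{tr}(X\,dH)$ is $|X|_S^2\,dt$. Let $\theta$ be the first time an entry of $G-m$ or $G'-m'$ has modulus $\Lambda$, with $\theta=1$ if there is no such time.

We use the matrix martingale inequality of [22]. Let $M$ be a Brownian stochastic integral with values in complex matrices having at most $n$ rows and columns. If $\|\int_0^t dM\,dM^*\|$ and $\|\int_0^t dM^*dM\|$ are surely at most $b^2$, then

$$\mathbb P(\|M_t\|>rb)\le4n\,e^{-r^2/2}. \tag{18}$$

So $\|M_t\|\lesssim\sqrt\ell\,b$ is likely. We apply this, and all other fixed-time estimates, to stopped processes on a time grid of mesh $n^{-100}$. It is likely that $H_t$ moves by at most $n^{-40}$ between grid points. Since $\|G\|\lesssim n$, the estimates extend to all times.

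**Lemma 2.** *Let $t\le\theta$, let $P\in\{S,S^2\}$, and let $f$ be a row of $P$. Then $\|G\|\lesssim1/\kappa$, the row and column sums of $Q$ are $O(1/\kappa)$, and for any matrix $X$,*

$$\|Qf\|_\infty\lesssim\Lambda^2,\qquad\|f^{1/2}G\|^2\le\|f^{1/2}GG^*f^{1/2}\|_{HS}\lesssim\Lambda/\kappa, \tag{19}$$

$$|GX|_P^2\lesssim\frac\Lambda\kappa\|X\|_{HS}^2,\qquad\sum_x|Ge_xX|_S^2\lesssim\Lambda^2\|X\|_{HS}^2, \tag{20}$$

$$\begin{gathered}\|S(GXG)^\sharp S\|_{HS}\lesssim\frac{\|X\|^2}{\kappa^2}\|SQS\|_{HS},\\ \operatorname{tr}S(GXG)^\sharp S\lesssim\frac{\|X\|^2}{\kappa^2}\operatorname{tr}SQS.\end{gathered} \tag{21}$$

*The same bounds hold for $G^\top$, and for $G'$.*

*Proof.* The Ward identity gives $GG^*,G^*G\lesssim\pm\operatorname{Im}G/\kappa$ as forms, where $\operatorname{Im}G=(G-G^*)/2i$. This proves the first assertions. It also proves (19), since $f$ has entries at most $2\delta$ and sum at most one.

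For (20), apply (19) to

$$|GX|_P^2=\sum_b\|P_b^{1/2}GXe_b\|_2^2,\qquad\sum_x|Ge_xX|_S^2=\sum_{x,b}(SQ)_{bx}|X_{xb}|^2 .$$

For (21), let $\Sigma$ be the diagonal operator on $\mathbb C^n\otimes\mathbb C^n$ with entries $((S^2)_{xy})^{1/2}$. Then

$$\|SX^\sharp S\|_{HS}=\|\Sigma(X\otimes X)\Sigma\|_{HS},\qquad\operatorname{tr}SX^\sharp S=\sum_a\|S_a^{1/2}XS_a^{1/2}\|_{HS}^2 .$$

Substitute $GXG$ for $X$. Then apply (16), the Ward identity, and the entrywise bound $(\operatorname{Im}G)^\sharp\le Q+Q^\top$. ∎

**Lemma 3.** *It is likely that $\|\Delta\|\le\ell^{10}\Lambda/\kappa$ for all $t\le\theta$.*

*Proof.* Let $\tau=\max(0,1-|z-w|)$ for a near pair, and $\tau=0$ otherwise. Exchanging $z$ and $w$ transposes $T$, so assume $|\operatorname{Im}z|\le|\operatorname{Im}w|$. The values of $\tau$ and $\theta$ for $(z,\bar z)$ are then at least those for $(z,w)$.

First suppose $\tau>0$ and $t\le\min(\tau,\theta)$. Then $|\omega_x|\asymp\lambda\asymp\kappa$, so the matrices

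$$U=1+\omega G,\qquad U^{-1}=1-\omega G'$$

are bounded. With $\rho_x=G_{xx}-G'_{xx}$, define

$$W=\omega\rho-\omega T\omega,\qquad\text{so that}\qquad W(f,h)=\operatorname{tr}(fUhU^{-1})-\operatorname{tr}(fh).$$

Put $Y_f=U^{-1}[f,U]$. Since $\operatorname{tr}([\Omega,h]f)=0$ for any matrix $\Omega$, the derivative of $W$ with respect to $H$ in a direction $X$ is

$$\partial_XW(f,h)=\operatorname{tr}\big([\omega G'XG,h]\,Y_f\big)=\operatorname{tr}\big(XG[h,Y_f]\omega G'\big). \tag{22}$$

*The equation for $W$.* Besides $\partial_{dH+D'dt}W$, Itô's formula produces three terms. With $q=(D-D')\omega^{-1}$, the unused drift of $G$ contributes

$$\operatorname{tr}\big(f(U-1)q(U-1)hU^{-1}\big)=\operatorname{tr}\big(q[U,h]Y_f\big)+(q\omega\rho-Wq-qW)(f,h).$$

This identity follows by expanding both sides. The time dependence of $\omega$ contributes the last bracket, with $q$ replaced by $(S\cdot\mu)\omega^{-1}$. The cross variation contributes

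$$-\omega TST\omega=-(\rho-W\omega^{-1})S(\rho-\omega^{-1}W).$$

Since $D-D'+S\cdot\mu=S\cdot\rho$, the sum is

$$dW=\partial_{dH}W+\big(\mathcal C+\Phi(\rho,W)\big)\,dt, \tag{23}$$

where

$$\begin{gathered}\mathcal C(f,h)=\partial_{D'}W(f,h)+\operatorname{tr}\big(q[U,h]Y_f\big),\\ \Phi(\rho,W)=\rho L_\rho-W\omega^{-1}L_\rho-L_\rho^\top\omega^{-1}W-W\omega^{-1}S\omega^{-1}W .\end{gathered}$$

The same computation shows that $W^0=\omega\mu-\omega\Theta\omega$ solves $\dot W^0=\Phi(\mu,W^0)$.

Let $\widetilde W=W-W^0$ and $\Pi=\mu^{-1}\Theta\omega=(\omega+tL_\mu)^{-1}\omega$. The linearization of $\Phi(\mu,\cdot)$ at $W^0$ is $X\mapsto XB+B^\top X$, where

$$B=\omega^{-1}\dot\omega+\omega^{-1}S\Theta\omega=\Pi^{-1}\dot\Pi .$$

Hence

$$\widetilde W_t(f,h)=\int_0^t\big(\mathcal R_r\,dr+\partial_{dH_r}W_r\big)\big(\Pi_r^{-1}\Pi_tf,\ \Pi_r^{-1}\Pi_th\big), \tag{24}$$

with

$$\mathcal R=\mathcal C+(\rho L_\rho-\mu L_\mu)-W\omega^{-1}L_{\rho-\mu}-L_{\rho-\mu}^\top\omega^{-1}W-\widetilde W\omega^{-1}S\omega^{-1}\widetilde W .$$

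*The norm.* Define $\mathcal N=\min(\kappa,\eta+L)^{1/2}$ by functional calculus, and put $|||X|||=\|\mathcal N^{-1}X\mathcal N^{-1}\|$. We claim that

$$\|(\eta+L)^{1/2}\Pi f\|_2+\sqrt\kappa\,\|(1-\Pi)f\|_2\lesssim\|\mathcal Nf\|_2. \tag{25}$$

Indeed $\Pi=(\mu A\mu)^{-1}\mu\omega$ and $1-\Pi=t(\mu A\mu)^{-1}\mu L_\mu$. So (13) and (15) give

$$\|(\kappa+L)^{1/2}\Pi f\|_2\lesssim\sqrt\kappa\|f\|_2,\qquad\|(\kappa+L)^{1/2}(1-\Pi)f\|_2\lesssim\|L^{1/2}f\|_2 .$$

Use the first bound on the spectral subspace $\eta+L>\kappa$ and the second on its complement. This proves (25).

The relation $tL_\mu\Pi=\omega(1-\Pi)$ implies

$$\begin{gathered}W^0=(1-\Pi)^\top\mu\omega(1-\Pi)+t\,\Pi^\top\mu L_\mu\Pi,\\ \Pi_r^{-1}\Pi_t=\Pi_t+\frac rt\,\omega_r^{-1}\omega_t(1-\Pi_t).\end{gathered}$$

With (25), these identities yield

$$|||W^0|||\lesssim1,\qquad\|\mathcal N_r\Pi_r^{-1}\Pi_t\mathcal N_t^{-1}\|\lesssim1\quad(r\le t). \tag{26}$$

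*The drift.* Treat $(z,\bar z)$ first and then $(z,w)$. In each case stop if $|||\widetilde W|||$ reaches $\varepsilon=\ell^2\Lambda$. Before that time, $|||W|||\lesssim1$.

For $(z,\bar z)$ the matrix $\hat U=|\omega|^{-1/2}U|\omega|^{1/2}$ is unitary, and $\|[\hat U,f]\|_{HS}^2=-2\operatorname{Re}W(\bar f,f)$. This gives $\kappa\|[G,f]\|_{HS}\lesssim\|\mathcal Nf\|_2$. For either pair we therefore have

$$\|[U,f]\|_{HS}+\|[U^{-1},f]\|_{HS}+\|Y_f\|_{HS}\lesssim\|\mathcal Nf\|_2. \tag{27}$$

Since $\omega G'D'G=(1-U^{-1})D'\omega^{-1}(U-1)$, equations (22) and (27) give $|||\mathcal C|||\lesssim\Lambda/\kappa$. For the other terms of $\mathcal R$, use (13) together with $\|\rho-\mu\|_\infty\le2\Lambda$ and $\kappa L/2\le\mathcal N^2\le\kappa$. The result is

$$|||\mathcal R|||\lesssim(\Lambda+\varepsilon^2)/\kappa .$$

*The noise.* Fix $f$ with $\|\mathcal Nf\|_2=1$. We must sum the nonnegative form $h\mapsto|G[h,Y_f]\omega G'|_S^2$ over the columns $h_j$ of $\mathcal N^{-1}$. Such a sum is linear and monotone in $\sum h_jh_j^*=\mathcal N^{-2}$. Expanding $(\eta+L)^{-1}$ twice around $(\eta+s)^{-1}$ gives

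$$\begin{gathered}\mathcal N^{-2}\le\kappa^{-1}+(\eta+L)^{-1}\lesssim\kappa^{-1}+\mathsf C,\\ \mathsf C=(\eta+s)^{-1}S(\eta+L)^{-1}S(\eta+s)^{-1}.\end{gathered}$$

Here $\mathsf C$ is positive semidefinite, and $\mathsf C_{xx}\lesssim\delta$ by (11).

Write $G[h,Y_f]\omega G'=Gh(Y_f\omega G')-(GY_f\omega)hG'$. Both bracketed matrices have Hilbert–Schmidt norm $O(1)$. By the second bound in (20), the part $\kappa^{-1}$ contributes $O(\Lambda^2/\kappa)$. By the first, $\mathsf C$ contributes $O(\Lambda\delta/\kappa)$. Exchanging $z$ and $w$ inverts $U$ and transposes $W$, so the same bound holds with the roles of $f$ and $h$ reversed.

Now $\int_0^1dt/\kappa\le\ell$. So (18), (24) and (26) make it likely that

$$|||\widetilde W|||\lesssim\ell(\Lambda+\varepsilon^2)\lesssim\ell\Lambda .$$

Thus the threshold $\varepsilon$ is not reached. Since $\omega\Delta\omega=\omega(\rho-\mu)-\widetilde W$, we obtain $\|\Delta\|\lesssim\ell\Lambda/\kappa$ up to time $\min(\tau,\theta)$.

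*After time $\tau$.* By (17),

$$d(A\Delta A)=A\big((\Delta S\Delta+\mathcal F)\,dt+dM\big)A .$$

For $\tau\le r\le t$, Lemma 1 gives $\|A_r\Theta_t\|=\|1+(t-r)S\Theta_t\|\lesssim\ell^4$. By Cauchy–Schwarz, the row and column sums of $|\mathcal F|$ are $O(\Lambda/\kappa^2)$, and hence so is $\|\mathcal F\|$. By (20) and $\|G'fG\|_{HS}^2\lesssim\kappa^{-3}\|f\|_2^2$, both $dM\,dM^*$ and $dM^*dM$ have norm $O(\Lambda^2\kappa^{-3})\,dt$.

As long as $\|\Delta\|\le\ell^{10}\Lambda/\kappa$, integration and (18) therefore give

$$\|\Delta\|\lesssim\ell^8(\ell\Lambda+\ell^{20}\Lambda^2)/\kappa .$$

This improves the assumed bound, and the lemma follows by continuity. ∎

**Lemma 4.** *It is likely that, for all $t\le1$, the entries of $G-m$ have modulus less than $\Lambda$ and*

$$Q_{xy}\lesssim\ell^2(S+SQS)_{xy}\qquad(x\ne y). \tag{28}$$

*Proof.* Take $w=\bar z$ and $t\le\theta$, and let $f,h$ be rows of $S$. By Lemma 2, $\|Qf\|_1\lesssim1/\kappa$ and $\|Qf\|_2\lesssim\Lambda\kappa^{-1/2}$. Writing the first factor of $QSQ$ as $\Theta+\Delta$, Lemmas 1(c) and 3 give

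$$\|QSQf\|_2\lesssim(\sqrt\delta+\ell^{10}\Lambda^2)\kappa^{-3/2}.$$

Also

$$\|\mathcal Ff\|_2^2\lesssim\|Qf\|_\infty\|GDGf^{1/2}\|_{HS}^2\lesssim\Lambda^4\kappa^{-3}.$$

By (19) and (20), the vector $dM\cdot f$ has total quadratic variation $O(\Lambda^2\|GfG^*\|_{HS}^2)\,dt=O(\Lambda^4\kappa^{-2})\,dt$. Initially $\|Qf\|_2\lesssim\sqrt\delta$. Integrating (17), it is likely that $\|Qf\|_2\lesssim\sqrt{\delta/\kappa}$. The same holds for $Q^\top$.

Consequently $(QSQ)(f,h)\lesssim\delta/\kappa$. By (16) and (19),

$$\begin{gathered}|\mathcal F(f,h)|\le2\|f^{1/2}GDGh^{1/2}\|_{HS}\|f^{1/2}Gh^{1/2}\|_{HS}\lesssim\Lambda^3/\kappa,\\ |GhG^*fG|_S^2\le\max_d\|S_d^{1/2}Gh^{1/2}\|^2\,\|h^{1/2}G^*f^{1/2}\|_{HS}^2\,\|f^{1/2}G\|^2\lesssim\Lambda^5/\kappa .\end{gathered}$$

The other term of $dM(f,h)$ is the adjoint of this one. A second integration of (17) makes it likely that

$$(SQS)_{xy}\lesssim\ell(\delta+\Lambda^{5/2})\lesssim\ell\delta. \tag{29}$$

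Let $G^{(x)}_{ab}=G_{ab}-G_{ax}G_{xb}/G_{xx}$ be the resolvent with state $x$ removed. It is independent of row $x$ of $H_t$. For $y\ne x$,

$$G_{xy}=G_{xx}\sum_{a\ne x}H_{xa}G^{(x)}_{ay},\qquad\frac1{G_{xx}}=Z_x-H_{xx}-\sum_{a,b\ne x}H_{xa}G^{(x)}_{ab}H_{bx}.$$

The Gaussian tail bound gives $Q_{xy}\lesssim\ell(SQ)_{xy}+\ell\Lambda^2Q_{xy}$, and the last term can be absorbed. Likewise $Q_{xy}\lesssim\ell(QS)_{xy}$. Combining these proves (28). By (29), $|G_{xy}|\lesssim\ell^{3/2}\sqrt\delta$.

For a standard complex Gaussian vector $g$, the Hanson–Wright inequality says that $|g^*Xg-\operatorname{tr}X|\lesssim\ell\|X\|_{HS}$ is likely. With (29) this gives

$$1/G_{xx}=1/m_x-tD_x+O(\ell^{3/2}\sqrt\delta).$$

Hence $\|(1-tm^2S)u\|_\infty\lesssim\ell^{3/2}\sqrt\delta$. Lemma 1(a), for the pair $(z,z)$, gives $\|u\|_\infty\lesssim\ell^{5/2}\sqrt\delta$. All entries of $G-m$ are therefore below $\Lambda/2$ up to time $\theta$, so the threshold is never reached. ∎

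We next need a Hilbert–Schmidt estimate on the scale $V$. Define

$$\mathcal Q=V+\sum_{x\ne y}\big(Q_{xy}^2+Q_{xy}'^{\,2}\big).$$

**Lemma 5.** *At $t=1$ we have $\mathbb E\mathcal Q\preceq V$. Moreover, for deterministic $X,X'$ with $|X|,|X'|\le S$ entrywise,*

$$\mathbb E\|X\Delta X'\|_{HS}^2\preceq\Lambda^{1/2}V .$$

*Proof.* Stop at $\theta$, or earlier if $\kappa\|\Delta\|$ reaches $2\ell^{10}\Lambda$ for one of the pairs $(z,w)$, $(z,\bar z)$, $(w,\bar w)$. It is likely that this does not happen before time one. Put

$$y^2=V+\|SQS\|_{HS}^2+\|SQ'S\|_{HS}^2 .$$

We have $TST-\Theta S\Theta=\Delta ST+\Theta S\Delta$ and $|T|\le Q+Q'^\top$. So Lemma 1(c) gives

$$\|X(TST-\Theta S\Theta)X'\|_{HS}\preceq\Lambda y/\kappa .$$

The first term of $\mathcal F$ is entrywise at most $(\kappa/\Lambda)(GDG)^\sharp+(\Lambda/\kappa)Q'^\top$, and similarly for the second. By (21), $\|X\mathcal FX'\|_{HS}\lesssim\Lambda y/\kappa$.

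For the noise, let $f_a$ be the rows of $X$, $h_b$ the columns of $X'$, and $k_b$ the columns of $SQS$. Since $\|S_d^{1/2}GS_b^{1/2}\|^2\le(SQS)_{db}$,

$$|Gh_bG'f_aG|_S^2\le\|S_b^{1/2}G'f_aGk_b^{1/2}\|_{HS}^2\le(SQ'S)_{ba}\,\|S_a^{1/2}Gk_bG^*S_a^{1/2}\|_{HS}.$$

The squares of the last factor, summed over $a$, equal $|Gk_bG^*|_{S^2}^2$. By (20) this is $O(\Lambda\kappa^{-2}\|k_b\|_2^2)$. The other term of $dM$ is treated symmetrically. By Cauchy–Schwarz in $(a,b)$, the total quadratic variation of $X\,dM\,X'$ is $O(\Lambda^{1/2}y^2/\kappa)\,dt$.

For the stopped processes we thus have

$$\sup_t\mathbb E\|X\Delta X'\|_{HS}^2\preceq\Lambda^{1/2}\sup_t\mathbb Ey^2 .$$

Apply this with $X=X'=S$ to $(z,\bar z)$ and $(w,\bar w)$. With Lemma 1(c) it gives $\sup\mathbb Ey^2\preceq V+\Lambda^{1/2}\sup\mathbb Ey^2$, and hence $\sup\mathbb Ey^2\preceq V$. This proves the second assertion. The first follows from (28). ∎

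From now on $t=1$, and pointwise bounds refer to the event of Lemma 4. Separating the diagonal of $Q$ gives, for $P$ with nonnegative entries and $j\ge1$,

$$\begin{gathered}\operatorname{tr}(PQSQ)\lesssim\operatorname{tr}(PS)+\|P\|\mathcal Q,\\ \operatorname{tr}(S^jQ)+\operatorname{tr}(S^j|T|)+\|SQS\|_{HS}^2\lesssim\mathcal Q.\end{gathered} \tag{30}$$

We recall some Gaussian calculus. Write $\partial_{ab}=\partial/\partial H_{ab}$, so that $\partial_{ab}G_{xy}=G_{xa}G_{by}$. A *field* $\xi=(\xi_{ab})$ is a matrix of polynomials in resolvent entries. Put

$$\begin{gathered}\mathrm d_{ab}=H_{ab}-S_{ab}\partial_{ba},\qquad\operatorname{div}\xi=\sum\mathrm d_{ab}\xi_{ab},\qquad\nabla_\xi=\sum S_{ab}\xi_{ab}\partial_{ba},\\ |\nabla\xi|^2=\sum S_{ab}S_{cd}|\partial_{cd}\xi_{ab}|^2 .\end{gathered}$$

Integration by parts gives $\mathbb E[\Psi\operatorname{div}\xi]=\mathbb E\nabla_\xi\Psi$. The Leibniz rule gives

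$$\nabla_\xi\operatorname{div}\xi'=\sum S_{ab}\xi_{ab}\xi'_{ba}+\sum S_{ab}S_{cd}\,\partial_{dc}\xi_{ab}\,\partial_{ba}\xi'_{cd}+\operatorname{div}(\nabla_\xi\xi'). \tag{31}$$

Taking $\xi'=\xi^*$ yields $\mathbb E|\operatorname{div}\xi|^2\le\mathbb E|\xi|_S^2+\mathbb E|\nabla\xi|^2$.

For every field below, $\xi_{ab}$ transforms like $G_{ba}$ when $H$ is conjugated by a diagonal unitary. Hence $\mathbb E\xi$ is diagonal. The Poincaré inequality $\operatorname{Var}\Psi\le\mathbb E\sum S_{cd}|\partial_{cd}\Psi|^2$ then gives

$$\mathbb E|\xi|_S^2+\mathbb E|\operatorname{div}\xi|^2\lesssim\|\xi\|_*^2:=\operatorname{tr}S\,\max_a|\mathbb E\xi_{aa}|^2+\mathbb E|\nabla\xi|^2. \tag{32}$$

By (3), $G=m+m(H-S\cdot m)G$. For any polynomial $\Psi$ in resolvent entries this becomes

$$m_x^{-1}G_{xy}\Psi=1_{x=y}\Psi+\sum_a\mathrm d_{xa}(G_{ay}\Psi)+D_xG_{xy}\Psi+\sum_aS_{xa}G_{ay}\partial_{ax}\Psi. \tag{33}$$

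Let $\gamma=-\partial_z\log m$. Differentiating (3) gives $(m^{-2}-S)\cdot(m\gamma)=1$, so $\|\gamma\|_\infty\lesssim\ell$ by Lemma 1(a). Take $\Psi=1$ and $y=x$ in (33), multiply by $\gamma_x$, and sum. We obtain the exact decomposition

$$\operatorname{tr}G-\operatorname{tr}m=\operatorname{div}\xi^z+R,\qquad\xi^z_{ab}=\gamma_aG_{ba},\qquad R=\sum_{x,y}\gamma_xS_{xy}u_xu_y. \tag{34}$$

**Lemma 6.** $\ \mathbb E|R-\mathbb ER|^2\preceq\Lambda^{2/3}V$.

*Proof.* Here $\Theta$ refers to the pair $(z,z)$, so that $(1-m^2S)^{-1}=1+\Theta S$. Let $J=S+|\Theta S|+|S\Theta|$. By Lemma 1(a), this symmetric matrix has row sums $O(\ell)$, entries at most $\Lambda^2$, and $\|J\|_{HS}\lesssim\sqrt V$.

A *diagram of generation $j$* consists of a connected multigraph, a set of $k$ *active* vertices, and a permutation of that set. Writing $r$ for the number of independent cycles of the multigraph, we require

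$$\#\text{vertices}\le2j+2,\qquad k\le j+2,\qquad k+3r\ge j+2. \tag{35}$$

Its value is a sum over all labellings of the vertices by states. Each summand is a deterministic coefficient, bounded by $\ell^{j+2}\prod_{\rm edges}J_{xy}$, times one factor for each active vertex. The factor is $u_x$ for a fixed point with label $x$. Otherwise it is $G_{xy}$, where $x$ and $y$ label the vertex and its image. Thus $R$ is a diagram of generation zero, and diagrams with $k=0$ are constants.

*Expansion.* Choose an active vertex, with label $x$. If it is a fixed point, put $I_x=u_x$ and $I_{xa}=G_{ax}$. Otherwise let $b,y$ label its predecessor and successor, and put $I_x=G_{bx}G_{xy}$ and $I_{xa}=G_{bx}G_{ay}$. Let $\Psi$ be the product of the remaining factors. Then (33) reads

$$\begin{aligned}m_x^{-1}\Big(I_x-m_x^2\sum_aS_{xa}I_a\Big)\Psi={}&\sum_a\mathrm d_{xa}(I_{xa}\Psi)+\sum_aS_{xa}\big(u_aI_x\Psi+I_{xa}\partial_{ax}\Psi\big)\\&+\Big\{\sum_aS_{xa}u_xI_a\Psi+1_{x=y}G_{by}\Psi\Big\},\end{aligned} \tag{36}$$

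where the braces are absent for a fixed point.

Solve for $I_x\Psi$ using $1+\Theta S$. The term $\Theta S$ attaches one new vertex, which takes over the role of the chosen one. The first term on the right of (36) gives divergences. Every other term containing $S_{xa}$ attaches a new active vertex and leaves $r$ unchanged. Each active vertex still carries either one $u$, or one incoming and one outgoing $G$.

The last term merges two distinct vertices, so it raises $r$ by one. It lowers $k$ by one or two: if predecessor and successor are the same vertex, we write $G_{yy}=m_y+u_y$.

In all cases $k+3r$ increases. So a nonconstant diagram of generation $j$ equals two divergences plus at most $2(k+3)$ diagrams of generation $j+1$. We iterate up to generation $j_0=\lceil\log n\rceil$. There are at most $\ell^j$ diagrams in generation $j$.

*Summation.* Suppose $l$ factors are estimated by $|u_x|\le\Lambda$ and $|G_{xy}|\lesssim\Lambda+1_{x=y}$. Expand the product, and merge the vertices joined by indicators. Each $G$ joins distinct vertices, and each vertex meets at most two $G$'s. So $i$ indicators lower the number of vertices by at least $i/2$, and raise $r$ by the same amount.

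Now keep a spanning tree and bound every other edge by $\Lambda^2$. The total gain is at least $\Lambda^{l+2r}$. The tree can be summed from its leaves, at cost $O(\ell)$ per edge.

By (35), $k+2r\ge\frac23(j+2)$. The whole of generation $j_0$ is therefore at most $n(\ell^K\Lambda^{2/3})^{j_0+1}\le\Lambda$.

Consider next a field $\xi$ produced by a diagram of generation $j$. Its entry $\xi_{xa}$ is a sum, over the other labels, of a coefficient times the $k$ factors of $I_{xa}\Psi$. The summation rule gives $|\xi_{xx}|\le\ell^{K(j+1)}\Lambda^{k-1+2r}$.

In $\partial_{cd}\xi_{xa}$, one factor is replaced by some $G_{yc}G_{dy'}$. Apply Cauchy–Schwarz to the choice of that factor and to the other labels, using the modulus of the coefficient as weight. Summation against $S_{cd}$ produces $(QSQ)_{yy'}$. Regard $S_{xa}$ as one more edge, and bound the squares of the other $k-1$ factors by constants times their moduli. Then apply the summation rule, leaving the tree path from $y$ to $y'$ to the end. We obtain

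$$|\nabla\xi|^2\le\ell^{K(j+1)}\Lambda^{k-1+2r}\max_{0\le i\le2j+3}\operatorname{tr}(J^iQSQ).$$

By (30) the last trace is at most $\ell^{K(j+1)}\mathcal Q$.

Since $k\ge1$, (35) gives $k-1+2r\ge\frac23(j+1)$. Hence $\|\xi\|_*^2\le(\ell^K\Lambda^{2/3})^{j+1}V$ by Lemma 5. Use (32) and sum the $L^2$ norms over all diagrams and generations. The series is geometric, and the lemma follows. ∎

**Lemma 7.** $\ \mathbb E\big|\nabla_{\xi^z}\operatorname{div}\xi^w-\mathcal K(z,w)\big|\preceq\Lambda^{1/4}V$.

*Proof.* We first estimate one class of fields. Let $P\in\{S,S^2\}$, let $B$ be deterministic with $|B|\le P$, and put $X=B\circ G$. We claim that

$$\xi_{ab}=(G'XG')_{ba}\qquad\text{satisfies}\qquad\|\xi\|_*^2\preceq\Lambda^2V/\eta^2\lesssim\Lambda^2V^2. \tag{37}$$

The row and column sums of $|X|$ are $O(\Lambda)$. So $\|X\|\lesssim\Lambda$ and $|\xi_{aa}|\lesssim\Lambda/\eta$.

A derivative falling on either $G'$ contributes $\operatorname{tr}\big(Q'S(G'XG')^\sharp S\big)$ to $|\nabla\xi|^2$. Separating the diagonal of $Q'$ and using (21) and (30) bounds this by $O(\Lambda^2\mathcal Q/\eta^2)$.

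For a derivative falling on $X$, use (20) and then (19) row by row. For any matrix $\Omega$,

$$|G'(B\circ\Omega)G'|_S^2\lesssim\frac\Lambda\eta\|(B\circ\Omega)G'\|_{HS}^2\lesssim\frac{\Lambda^2}{\eta^2}|\Omega|_P^2 .$$

With $\Omega=\partial_{cd}G$ we have $\sum S_{cd}|\Omega|_P^2=\operatorname{tr}(PQSQ)\lesssim\mathcal Q$. This proves (37).

Now let $B$ be a product of $j\in\{1,2\}$ deterministic matrices, each entrywise dominated by $S$. We claim that

$$\mathbb E|\operatorname{tr}B\Delta|\preceq\Lambda^{1/4}V. \tag{38}$$

The gradient of $\operatorname{tr}BT$ is the sum of two fields of type (37), one with $z$ and $w$ exchanged. By (32) and the Poincaré inequality, its variance is $\preceq\Lambda^2V^2$.

For the mean, take $\Psi=G'_{yx}$ in (33) and subtract $\Theta=mm'(1+S\Theta)$. Entrywise,

$$\mathbb E\Delta=mm'S\,\mathbb E\Delta+O(\Lambda)\,\mathbb E\big(1+|T|+S|T|\big),$$

where $1$ is the identity matrix. By (30), replacing $B$ by $Bmm'S$ changes $\mathbb E\operatorname{tr}B\Delta$ by $O(\Lambda\,\mathbb E\mathcal Q)$. After at most two such steps there are three factors, and

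$$|\operatorname{tr}B_1B_2B_3\Delta|\le\|B_2\|_{HS}\|B_3\Delta B_1\|_{HS}.$$

Lemma 5 now gives (38).

For the fields in (34), identity (31) reads

$$\nabla_{\xi^z}\operatorname{div}\xi^w=\operatorname{tr}\big(\gamma(S+STS)\gamma'T\big)+\operatorname{div}(\nabla_{\xi^z}\xi^w).$$

The last field has entries $\gamma'_a\big(G'((S\gamma)\circ G)G'\big)_{ba}$. By (37), its divergence has $L^2$ norm $\preceq\Lambda V$. On the other hand, differentiating (4) gives

$$\mathcal K=\operatorname{tr}(\gamma\gamma'\Theta S)+\operatorname{tr}(\gamma\Theta S\gamma'\Theta S)=\operatorname{tr}\big(\gamma(S+S\Theta S)\gamma'\Theta\big). \tag{39}$$

It remains to estimate

$$\operatorname{tr}(\gamma S\gamma'\Delta)+\operatorname{tr}(\gamma S\Delta S\gamma'\,T)+\operatorname{tr}(S\gamma'\Delta\gamma S\,\Theta).$$

The first term is covered by (38). So are the other two, if their final factors $T$ and $\Theta$ are replaced by $mm'$.

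The matrix $\Theta-mm'=mm'S\Theta$ and the off-diagonal part of $T$ have Hilbert–Schmidt norms $\preceq\mathcal Q^{1/2}$. By Lemma 5 they contribute $\preceq\Lambda^{1/4}V$ in $L^1$. The diagonal of $T-mm'$ is $O(\Lambda)$, and

$$\sum_x|(S\Delta S)_{xx}|\le\operatorname{tr}(S^2|T|)+\|S\|_{HS}\|\Theta S\|_{HS}\preceq\mathcal Q .$$

So it contributes $\preceq\Lambda V$. ∎

*Proof of the Theorem.* By (34), $\operatorname{div}\xi^{\bar z}$ is the complex conjugate of $\operatorname{div}\xi^z$. Integration by parts and Lemma 7 give

$$\big|\mathbb E[\operatorname{div}\xi^z\operatorname{div}\xi^w]-\mathcal K(z,w)\big|\preceq\Lambda^{1/4}V .$$

By (39), Lemma 1(c) and $\Theta S=mm'(S+S\Theta S)$, we have $|\mathcal K|\preceq V$. Hence $\mathbb E|\operatorname{div}\xi^z|^2\preceq V$. Equation (34), Lemma 6 and Cauchy–Schwarz now bound the left side of (8) by $\varepsilon V$, where $\varepsilon=\ell^K\delta^{1/8}$. For large $p$ we have $\varepsilon\le\delta^{1/10}$, which proves (8).

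For (9), symmetrize $\nu$ under conjugation, so that the real part can be omitted. The variable $Y_0=V^{-1/2}\int\operatorname{div}\xi^z\,d\nu(z)$ is then real, and $\mathbb E|Y-Y_0|\le\varepsilon$ by Lemma 6. Its characteristic function $\chi$ satisfies

$$\chi'(t)=-\frac tV\iint\mathbb E\big[e^{itY_0}\,\nabla_{\xi^z}\operatorname{div}\xi^w\big]\,d\nu(z)\,d\nu(w)=-t\,\mathbb EY^2\,\chi(t)+O(\varepsilon|t|).$$

The last step uses Lemma 7 and the covariance estimate just proved. Integrating gives $|\chi(t)-e^{-t^2\mathbb EY^2/2}|\lesssim\varepsilon t^2$, and (9) follows. ∎

*Proof of the Proposition.* For a homogeneous lattice, $\gamma=m/(1-m^2)$ has modulus of order one, and $|m|^{-2}-1\asymp\eta$ by (12). At $w=\bar z$, the first trace in (39) is $\gtrsim\operatorname{tr}S$ and the second is $\asymp\|\Gamma\|_{HS}^2$. This proves (i) in that case.

Now assume $\sigma_{\alpha\alpha}\ge c_0$ and $\operatorname{Im}z>0$, and work with $C\times C$ matrices. By (12), $v^{-1}|m|^2\sigma v$ is substochastic, with diagonal entries $\gtrsim1$. The phase of $m_\alpha^2$ stays away from $1$. So $1-v^{-1}m^2\sigma v$ is diagonally dominant with margin $\gtrsim1$, and therefore

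$$\|\gamma\|_\infty\lesssim1. \tag{40}$$

With $F=|m|\sigma|m|$, expanding (4) gives

$$\mathcal K(z,\bar z)=\sum_{k\ge1}\frac1k\sum_{\alpha_1,\dots,\alpha_k}F_{\alpha_1\alpha_2}\cdots F_{\alpha_k\alpha_1}\,|\gamma_{\alpha_1}+\dots+\gamma_{\alpha_k}|^2 .$$

The term $k=1$ is $\gtrsim\|\gamma\|_2^2\gtrsim C$, since $(m^{-2}-\sigma)\cdot(m\gamma)=1$. Replacing $\gamma$ by $b=-\operatorname{Im}\gamma$ decreases the sum. So, with $\mathsf R=(1-F)^{-1}$,

$$\mathcal K(z,\bar z)\ge\operatorname{tr}(b\mathsf Rb\mathsf R)-\operatorname{tr}(b^2\mathsf R).$$

Differentiate (12) in $\operatorname{Im}z$, denoting this derivative by a dot. For real $g$ and $f=vg/|m|$ we get

$$2\langle f,bf\rangle=\sum_\alpha v_\alpha g_\alpha^2-\langle\eta g^2+L_v\cdot g^2,\dot v\rangle,\qquad\langle f,(1-F)f\rangle\asymp\langle g,(\eta+L)g\rangle .$$

By (40), the subtracted term is $O(\|g\|_2\|(\eta+L)^{1/2}g\|_2)$.

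Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $L$, and put $V'=\sum_j(\eta+\lambda_j)^{-2}\gtrsim V$. By the min–max principle, the $j$th largest eigenvalue of $\mathsf R^{1/2}b\mathsf R^{1/2}$ is $\gtrsim(\eta+\lambda_j)^{-1}$ whenever $\eta+\lambda_j$ is below a small constant. Also $\operatorname{tr}(b^2\mathsf R)\lesssim\sqrt{CV'}$. Hence $V'\lesssim\mathcal K+C+\sqrt{CV'}$. Together with $C\lesssim\mathcal K$, this proves (i).

For (ii), note that $\operatorname{diag}(s)+\sigma\ge2\operatorname{diag}(\sigma_{\alpha\alpha})$. If $\mathsf E=0$ and $z$ is imaginary, then $m$ is imaginary by uniqueness, and $1/v=|z|+\sigma\cdot v$. Thus $v\le c_0^{-1/2}$, and hence $v\ge(1+c_0^{-1/2})^{-1}$ for $|z|\le1$. The bound (40) holds as long as $v$ stays above half this value. By continuity, it stays there on an interval of $\operatorname{Re}z$ depending only on $c_0$. ∎

*Proof of the Corollary.* The Helffer–Sjöstrand formula gives $\varphi_\eta(x)=\int(z-x)^{-1}d\nu(z)$. Here $\nu$ is supported in $\operatorname{supp}\varphi_\eta\times[-\eta,\eta]$ and has density $O_{\varphi,j}(\eta^{-1}|\operatorname{Im}z/\eta|^j)$ for every $j$. In the homogeneous case

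$$\mathcal K(z,w)=\sum_{k\ge1}k\operatorname{tr}\sigma^k\,\psi_k(z)\psi_k(w),\qquad\psi_k(z)=\frac{m^{k+1}}{1-m^2}=\frac1\pi\int_0^\pi\frac{\cos k\vartheta\,d\vartheta}{z-2\cos\vartheta}.$$

So $\iint\mathcal K\,d\nu\,d\nu$ is the sum in the statement.

Put $\eta'=\eta n^{-\epsilon/100}$. We have $|\operatorname{tr}G|\le n/|\operatorname{Im}z|$ and $|\mathcal K|\lesssim n/|\operatorname{Im}z\operatorname{Im}w|$. Taking $j$ large, the strip $|\operatorname{Im}z|<\eta'$ contributes less than any power of $1/n$ to both the statistic and the double integral.

The matrix $(\eta+L)(\eta'+L)^{-1}$ is symmetric, with nonnegative entries and row sums $\eta/\eta'$. Hence $\delta(\eta')\le n^{-0.99\epsilon}$ and $V(\eta')\le n^{0.02\epsilon}V$. Apply the Theorem at resolution $\eta'$ to the rest of $\nu$, whose total variation is $O(\eta)$. After normalization by $\eta\sqrt V$, the errors in (8) and (9) are $O(n^{0.02\epsilon-0.099\epsilon})$ for fixed $t$, and tend to zero. ∎

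We close with what is left open. We have treated only complex Gaussian entries and bulk energies. The error in (8) is measured against $V$, so for energies many windows apart the formula is informative only while $|\mathcal K|\gg\delta^{1/10}V$. Within its range of $\eta$, [11] also gives such off-diagonal asymptotics and allows other entry laws. The exponents $p$ and $1/10$ have not been optimized. It would be interesting to know whether, on $\mathbb Z^3$, a small constant value of $\delta$ suffices, with $N$ fixed as the volume grows.
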